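\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{Open}{Open question}

\newcommand{\upto}{{\upharpoonright}}
\newcommand{\down}{{\downarrow}}
\DeclareMathOperator{\real}{real}
\DeclareMathOperator{\seq}{seq}
\DeclareMathOperator{\name}{name}
\DeclareMathOperator{\cost}{cost}
\newcommand{\dimfs}{\mathrm{dim}_{\mathrm{FS}}}
\newcommand{\dimh}{\mathrm{dim}_{\mathrm{H}}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{A sharp point to set inequality for online enumerators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
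The finite-state point-to-set principle \cite{May22} obtains the Hausdorff dimension of a set by minimizing its finite-state dimension over all enumerators $f$ of countable dense sets. We ask what remains of this principle when $f$ is \emph{online}: it has unlimited computing power, but must write one base-$b$ digit for each digit that it reads.

For sets of Hausdorff dimension $s<1$ we find the exact worst-case value of the best online finite-state dimension. In base 2 it is the binary entropy of $\min(s,1/2)$. Normality has a sharp threshold at $s_b=\log_b(b!)/b$. Every set of dimension below $s_b$ avoids the $f$-normal numbers for some online $f$, while a compact set of dimension $s_b$ contains an $f$-normal number for every online $f$. We also find the exact worst-case Hausdorff dimension of the points that keep finite-state dimension at least $t$. The main tool is a rearrangement theorem for the finite-state dimension of paths through trees whose branching depends only on the level.
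\end{abstract}

\section{Introduction}

The point-to-set principle of Lutz and Lutz \cite{LuLu18} expresses Hausdorff dimension as a minimum, over oracles, of effective dimension \cite{Lutz03}. Mayordomo \cite{May22} proved a version for finite-state dimension \cite{FSD}. The place of the oracle is taken by a separator enumerator $f$, which assigns names to the points of a countable dense set. Each $f$ has its own finite-state dimension $\dimfs^f$ and its own normal numbers, and $\dimh(A)=\min_f\dimfs^f(A)$ for every $A\subseteq[0,1)$.

The optimal $f$ in \cite{May22} runs a universal oracle machine. It does all of the decompression, and the finite-state transducer can be the identity. At the other extreme, Pulari \cite{Pul26} considers enumerators that relabel digits by an invertible finite Mealy machine, and shows that they change the dimension of no point. Between the two lie the enumerators given by Mealy machines with arbitrarily many states, which we call online. They can know everything about $A$, but they cannot make a string longer, so the transducer has real work to do. How much of the principle do they recover?

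We answer this exactly, in the worst case over sets of a given dimension $s<1$. Every $A$ with $\dimh(A)=s$ has a base-$b$ online enumerator $f$ with
\[
s\le\dimfs^f(A)\le g_b(s)=\inf_{\theta\ge0}\Big(\theta s+\log_b\sum_{j=1}^b j^{-\theta}\Big),
\]
and some compact set of dimension $s$ contains, for every online $f$, a point $x$ with $\dimfs^f(x)\ge g_b(s)$. The function $g_b$ reaches 1 at $s_b=\log_b(b!)/b$, which is $1/2$ in base 2 and about $0.656$ in base 10. So $s_b$ is the least dimension of a set that meets the $f$-normal numbers for every online $f$. Both facts follow from Theorem~\ref{th:main}, which gives the worst-case Hausdorff dimension of $\{x\in A\mid\dimfs^f(x)\ge t\}$ for each $t$. Section~\ref{sec:strong} shows that $g_b$ does not improve if the transducer is replaced by a Turing machine.

Our upper bounds start by ranking the possible next digits by probability. This is a classical coding device \cite{Wyner}, and the binary entropy bound that it gives is a relative of the inequalities between predictability and dimension of Fortnow and Lutz \cite{FoLu}. The lower bounds have to defeat all online enumerators with one set. They rest on Theorem~\ref{th:tree}, which implies that a tree with $Z[i]+1$ children at each node of level $i$ has a path of finite-state dimension at least that of the sequence $Z$. Its proof starts from a known counting identity, that of order shattering \cite{ARS} and the lex game \cite{FRR}.

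\section{Preliminaries}

Fix $b\ge2$ and $\Sigma=\{0,\dots,b-1\}$. All logarithms, including those in the Shannon entropy $H$, are in base $b$. We follow the notation of \cite{May22}. The empty string is $\lambda$, and $S\upto n=S[0..n-1]$. The real number with expansion $S\in\Sigma^\infty$ is $\real_b(S)$, and $\real_b(w)=\real_b(w0^\infty)$ for $w\in\Sigma^*$. For $x\in[0,1)$, $\seq_b(x)$ is the expansion of $x$ that does not end in $(b-1)^\infty$.

Two sequences whose longest common prefix has length $n$ are at distance $b^{-n}$. With this metric $\dimh(\seq_b(A))=\dimh(A)$. We put $\dimh(\emptyset)=-\infty$, so that $\dimh(A)\ge0$ says that $A$ is nonempty. For a measure $\mu$ on $\Sigma^\infty$, $\mu(w)$ is the measure of the cylinder of $w$. We use Frostman's lemma for Borel sets, the mass distribution principle and Billingsley's lemma \cite{BiPe}.

A finite-state transducer (FST) $T$ is a deterministic finite automaton over $\Sigma$ that writes a string in $\Sigma^*$ at each transition. Its output on $\pi$ is $T(\pi)$, and $\K^T(w)=\min\{|\pi|\mid T(\pi)=w\}$, with $\min\emptyset=\infty$.

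\begin{definition}[\cite{May22}]
A \emph{separator enumerator} (SE) is a function $f:\Sigma^*\to[0,1)$ with dense image. Let $\K^{T,f}_\delta(x)=\min\{\K^T(w)\mid |f(w)-x|<\delta\}$ and
\[
\dimfs^f(A)=\inf_T\,\sup_{x\in A}\,\liminf_{n}\frac{\K^{T,f}_{b^{-n}}(x)}{n},\qquad \dimfs^f(x)=\dimfs^f(\{x\}).
\]
The number $x$ is \emph{$f$-normal} if $\dimfs^f(x)=1$.
\end{definition}

By monotonicity in $\delta$, nothing is lost by using only the precisions $b^{-n}$. The principle in \cite{May22} gives $\dimh(A)\le\dimfs^f(A)$ for every SE $f$.

For $w=u_1\cdots u_r$ with all $u_i\in\Sigma^m$, let
\[
h_m(w)=\min_Q\sum_{i=1}^r-\log Q(u_i),
\]
where $Q$ ranges over the probability vectors on $\Sigma^m$. The minimum is attained at the empirical distribution of the blocks, so $h_m(w)$ is $r$ times the entropy of that distribution. If $m$ divides $|v|$ and $|w|$, and $\ell$ divides $m$, then
\begin{gather}
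h_m(v)+h_m(w)\le h_m(vw)\le h_m(v)+h_m(w)+|vw|/m,\label{eq:h1}\\
0\le h_m(w)\le h_\ell(w)\le|w|.\label{eq:h2}
\end{gather}
For the upper bound in \eqref{eq:h1}, average the two optimal vectors. For \eqref{eq:h2}, use a product vector and the uniform vector.

\begin{theorem}[\cite{DoMo,BHV}]\label{th:known}
The finite-state dimension of $X\in\Sigma^\infty$ satisfies
\[
\dimfs(X)=\inf_T\liminf_n\frac{\K^T(X\upto n)}{n}=\inf_m\ \liminf_{n\to\infty,\ m\mid n}\frac{h_m(X\upto n)}{n},
\]
and $X$ is normal if and only if $\dimfs(X)=1$.
\end{theorem}

In particular $\dimfs$ is a Borel function, and a sequence of independent digits with law $p$ almost surely has finite-state dimension $H(p)$.

\section{Online separator enumerators}

\begin{definition}
An SE $f$ is \emph{online} if $f(w)=\real_b(\sigma(w))$ for a map $\sigma:\Sigma^*\to\Sigma^*$ such that $|\sigma(w)|=|w|$ and $\sigma(w)$ is a prefix of $\sigma(wa)$, for all $w\in\Sigma^*$ and $a\in\Sigma$.
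\end{definition}

No computability is required of $\sigma$. If such a map omits a string $u$, then $\real_b\circ\,\sigma$ omits the interior of the $b$-adic interval of $u$. So it defines an SE exactly when it permutes each $\Sigma^n$. In that case the image of $f$ is the set of $b$-adic rationals in $[0,1)$, and $\sigma$ extends to an isometry of $\Sigma^\infty$ onto itself. The finite-state coherent enumerators of \cite{Pul26} are those for which a finite automaton computes $\sigma$.

\begin{definition}
For an online SE $f=\real_b\circ\,\sigma$, the \emph{$f$-name} of $x\in[0,1)$ is $\name_f(x)=\sigma^{-1}(\seq_b(x))$.
\end{definition}

The map $\name_f$ preserves the Hausdorff dimension of every set. We next compare the finite-state dimension of a number with that of its name. Say that $S$ has \emph{short runs} if the length $\rho(n)$ of the longest run of $0$'s or of $(b-1)$'s in $S\upto n$ is $o(n)$.

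\begin{lemma}\label{le:name}
Let $f$ be an online SE and $X=\name_f(x)$. Then $\K^{T,f}_{b^{-n}}(x)\le\K^T(X\upto n)$ for all $T$ and $n$, and so $\dimfs^f(x)\le\dimfs(X)\le1$. If $\seq_b(x)$ has short runs, then $\dimfs^f(x)=\dimfs(X)$.
\end{lemma}

\begin{proof}
The first statement holds because $|f(X\upto n)-x|<b^{-n}$.

Let $S=\seq_b(x)$ have short runs, let $n$ be large, and suppose that $|f(w)-x|<b^{-n}$. Put $R=\sigma(w)0^\infty$, and let $\ell$ be the length of the longest common prefix of $R\upto n$ and $S\upto n$. If $\ell<n$, then $S[\ell+1..n-1]$ consists of $0$'s when $R[\ell]<S[\ell]$, and of $(b-1)$'s when $R[\ell]>S[\ell]$. Thus $\ell\ge n-1-\rho(n)$. If $|w|<\ell$, then $S[|w|..\ell-1]$ consists of $0$'s, so $|w|\ge\ell-\rho(n)$. Hence, with $n'=n-1-2\rho(n)$, the string $\sigma(w)$ extends $S\upto n'$, and $w$ extends $X\upto n'$.

Suppose that $T(\pi)=w$ and that $T$ writes at most $c$ digits per transition. Some prefix of $\pi$ has output $X\upto k$ with $n'-c\le k\le n'$. Therefore
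\[
\K^{T,f}_{b^{-n}}(x)\ge\min_{n'-c\le k\le n'}\K^T(X\upto k).
\]
Since $n'/n\to1$, Theorem~\ref{th:known} gives $\dimfs^f(x)\ge\dimfs(X)$.
\end{proof}

\section{Finite-state dimension of paths through a tree}

An online enumerator can relabel the tree of a set in any way, but it cannot change the number of children of a node. Here we show how much these numbers alone determine.

\begin{definition}
Let $z\in\Sigma^m$. A \emph{tree of shape $z$} is a nonempty set $\tau\subseteq\Sigma^m$ such that, for $i<m$, each length-$i$ prefix of a member of $\tau$ has exactly $z[i]+1$ one-digit extensions that are prefixes of members of $\tau$. For $Z\in\Sigma^\infty$, a tree of shape $Z$ is a nonempty closed subset of $\Sigma^\infty$ with the same property for all $i$.
\end{definition}

For a string or sequence $z$, the \emph{standard tree} of shape $z$ is the set $\down z$ of all $y$ of the same length with $y[i]\le z[i]$ for every $i$. An isometric image of a tree of shape $Z$ is again a tree of shape $Z$.

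\begin{definition}
For $V\subseteq\Sigma^m$, let $V^\sharp=\{z\in\Sigma^m\mid V\text{ contains a tree of shape }z\}$. For $N:\Sigma^m\to\N$, let $N^\sharp:\Sigma^m\to\N$ be the function with $\{N^\sharp\ge k\}=\{N\ge k\}^\sharp$ for all $k\in\N$.
\end{definition}

The function $N^\sharp$ is well defined because $V\mapsto V^\sharp$ is monotone and fixes $\emptyset$ and $\Sigma^m$. The next identity is known from order shattering \cite{ARS} and, for general alphabets, from the lex game \cite{FRR}. We include its short proof.

\begin{lemma}[\cite{ARS,FRR}]\label{le:count}
For every $V\subseteq\Sigma^m$, $|V^\sharp|=|V|$.
\end{lemma}

\begin{proof}
For $m=0$ we have $V^\sharp=V$. For $m>0$ write $V_a=\{u\mid au\in V\}$. For each digit $j$,
\begin{equation}\label{eq:rec}
(V^\sharp)_j=\{z\mid z\in(V_a)^\sharp\text{ for at least }j+1\text{ digits }a\}.
\end{equation}
Summing over $j$ gives $|V^\sharp|=\sum_a|(V_a)^\sharp|$, which is $|V|$ by induction.
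\end{proof}

It follows that $\sum_vN^\sharp(v)=\sum_uN(u)$. Also, $N\le N'$ implies $N^\sharp\le N'^\sharp$.

\begin{lemma}\label{le:match}
Let $\tau$ be a tree of shape $z\in\Sigma^m$ and let $N:\Sigma^m\to\N$. There is a bijection $\phi:\down z\to\tau$ with $N(\phi(v))\le N^\sharp(v)$ for all $v\in\down z$.
\end{lemma}

\begin{proof}
Every tree contained in $\tau$ has its shape in $\down z$. So for all $V\subseteq\Sigma^m$,
\[
|\tau\cap V|=|(\tau\cap V)^\sharp|\le|\down z\cap V^\sharp|.
\]
The sets $\tau$ and $\down z$ have the same size. List $\tau$ by nonincreasing $N$ and $\down z$ by nonincreasing $N^\sharp$, and match the two lists. If the $i$th member of $\tau$ has $N$-value $k$, the inequality for $V=\{N\ge k\}$ shows that at least $i$ members of $\down z$ have $N^\sharp\ge k$.
\end{proof}

We can now prove that, among all trees of a given shape, the standard one has the smallest set of hard paths.

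\begin{theorem}\label{th:tree}
For every $Z\in\Sigma^\infty$, every tree $C$ of shape $Z$ and every $t\in[0,1]$,
\[
\dimh\{X\in C\mid\dimfs(X)\ge t\}\ \ge\ \dimh\{Y\in\down Z\mid\dimfs(Y)\ge t\}.
\]
In particular, $C$ contains a sequence $X$ with $\dimfs(X)\ge\dimfs(Z)$.
\end{theorem}

\begin{proof}
Let $G$ be the set on the right, which we may assume is nonempty, and let $m_j=j!$. Call $E\subseteq G$ \emph{uniform} if there are numbers $k_j$, $j\ge1$, such that
\begin{equation}\label{eq:unif}
h_{m_j}(Y\upto n)\ge(t-1/j)\,n\quad\text{for all $Y\in E$ and all multiples $n\ge k_j$ of $m_j$.}
\end{equation}
By Theorem~\ref{th:known}, each singleton in $G$ is uniform. If $0<d<\dimh(G)$, Frostman's lemma gives a probability measure $\nu$ on $G$ with $\nu(w)=O(b^{-d|w|})$. Choose $k_j$ so large that the $j$th condition fails only on a set of measure at most $2^{-j-1}$. Removing these sets leaves a uniform set of positive measure, and hence of dimension at least $d$. It is therefore enough to map each nonempty uniform set $E$ into $\{X\in C\mid\dimfs(X)\ge t\}$ without lowering its Hausdorff dimension.

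Choose $0=n_1<n_2<\cdots$ such that $m_{j+1}$ divides $n_j$ and
\begin{equation}\label{eq:nj}
n_j\ge\max(k_j,\ jn_{j-1},\ jb^{m_j})\qquad(j\ge2).
\end{equation}
\emph{Stage $j$} consists of the positions in $[n_j,n_{j+1})$, cut into blocks of length $m_j$.

Given $Y\in\down Z$ we build $X=\Phi(Y)$ block by block. Suppose that $X\upto n$ is a prefix of a member of $C$, and that the next block is $[n,n+m)$. The strings $u\in\Sigma^m$ for which $(X\upto n)u$ is a prefix of a member of $C$ form a tree $\tau$ of shape $Z[n..n+m-1]$. Let $N(u)$ be the number of earlier blocks of $X$ in the current stage that equal $u$. Take the bijection $\phi$ of Lemma~\ref{le:match}, fixed once for each pair $(\tau,N)$, and append $\phi(Y[n..n+m-1])$. Since $C$ is closed, $X\in C$.

At each block boundary $n$, the string $X\upto n$ determines $Y\upto n$. By \eqref{eq:nj}, the block containing position $n$ has length $o(n)$. So $\Phi$ is injective and its inverse is H\"older of every exponent below 1. Thus $\dimh(\Phi(E))\ge\dimh(E)$.

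\begin{claim}\label{cl:ent}
Let $v_1,\dots,v_r$ be the first $r$ blocks of $Y$ in a stage with block length $m$, and let $u_1,\dots,u_r$ be the corresponding blocks of $X$. Then
\[
h_m(u_1\cdots u_r)\ge h_m(v_1\cdots v_r)-2(r+b^m).
\]
\end{claim}

To prove the claim, assume $r\ge1$ and let $N_i(u)$ count the occurrences of $u$ among $u_1,\dots,u_i$. By construction $N_{i-1}(u_i)\le N_{i-1}^\sharp(v_i)\le N_r^\sharp(v_i)$. Therefore
\[
\prod_uN_r(u)!=\prod_{i=1}^r\big(N_{i-1}(u_i)+1\big)\le\prod_{i=1}^r\big(N_r^\sharp(v_i)+1\big).
\]
We use $k!\ge(k/e)^k$, as in the analysis of greedy minimum entropy covers \cite{CFJ}. It shows that the logarithm of the left side is at least $r\log r-h_m(u_1\cdots u_r)-r\log e$. Since $N_r^\sharp$ has sum $r$, the vector $Q(v)=(N_r^\sharp(v)+1)/(r+b^m)$ is a probability vector. So the logarithm of the right side is at most $r\log(r+b^m)-h_m(v_1\cdots v_r)$. The claim follows from $r\log(1+b^m/r)\le b^m\log e$ and $\log e<2$.

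Now let $Y\in E$ and fix $\ell\ge1$. Let $j>\ell$, and let $n\in[n_j,n_{j+1}]$ be a block boundary. Cutting at $n_{j-1}$ and $n_j$, write $X\upto n=x_0x_1x_2$ and $Y\upto n=y_0y_1y_2$. All these pieces have length divisible by $m_j$, and $\ell$ divides $m_{j-1}$. By \eqref{eq:h1}, \eqref{eq:h2} and Claim~\ref{cl:ent},
\begin{align*}
h_\ell(X\upto n)&\ge h_{m_{j-1}}(x_1)+h_{m_j}(x_2)\\
&\ge h_{m_{j-1}}(y_1)+h_{m_j}(y_2)-2n/m_{j-1}-4b^{m_j}.
\end{align*}
By \eqref{eq:unif}, \eqref{eq:h1} and \eqref{eq:h2},
\[
(t-1/j)\,n\le h_{m_j}(Y\upto n)\le n_{j-1}+h_{m_{j-1}}(y_1)+h_{m_j}(y_2)+2n/m_j.
\]
Together with \eqref{eq:nj}, these give $h_\ell(X\upto n)\ge(t-6/j-4/m_{j-1})\,n$. By \eqref{eq:h1}, $h_\ell(X\upto n)$ is nondecreasing along the multiples of $\ell$, and blocks have length $o(n)$. So $\liminf h_\ell(X\upto n)/n\ge t$ along all multiples of $\ell$. As $\ell$ was arbitrary, $\dimfs(X)\ge t$.

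For the last statement take $t=\dimfs(Z)$, so that $Z\in G$.
\end{proof}

\begin{corollary}
All trees of shape $Z$ contain a normal sequence if and only if $\down Z$ contains one. This holds in particular when $Z$ is normal.
\end{corollary}

For sets defined by digit restrictions, the theorem identifies an optimal online enumerator.

\begin{corollary}\label{co:prod}
Let $C=\prod_iD_i$ with $\emptyset\ne D_i\subseteq\Sigma$, and suppose that every member of $C$ has short runs. Let $A=\real_b(C)$ and $Z[i]=|D_i|-1$. For every $t\in[0,1]$,
\[
\min_{f\ \mathrm{online}}\dimh\{x\in A\mid\dimfs^f(x)\ge t\}=\dimh\{Y\in\down Z\mid\dimfs(Y)\ge t\}.
\]
\end{corollary}

\begin{proof}
No member of $C$ ends in $(b-1)^\infty$, so $A$ is a compact subset of $[0,1)$ and $\seq_b(A)=C$. For each online $f$, the set $\name_f(A)$ is a tree of shape $Z$. Lemma~\ref{le:name} and Theorem~\ref{th:tree} give the lower bound. Equality holds when $\sigma$ applies at position $i$ a permutation that maps $\{0,\dots,Z[i]\}$ onto $D_i$.
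\end{proof}

\section{Point to set inequality for online enumerators}

The answer to our question is given by an optimization over two random digits.

\begin{definition}
For a $\Sigma$-valued random variable $\zeta$, let $\cost(\zeta)=\E\log(\zeta+1)$. A \emph{pair} is a pair $(\eta,\zeta)$ of $\Sigma$-valued random variables with $\eta\le\zeta$. For $s\ge0$ and real $t$, let
\begin{align*}
g_b(s)&=\max\{H(\eta)\mid\cost(\eta)\le s\},\\
F_b(s,t)&=\max\{H(\eta\mid\zeta)\mid(\eta,\zeta)\text{ a pair},\ \cost(\zeta)\le s,\ H(\eta)\ge t\},
\end{align*}
with $\max\emptyset=-\infty$. Let $s_b=\log(b!)/b$, the cost of a uniform digit.
\end{definition}

Taking $\zeta=\eta$ shows that $F_b(s,t)\ge0$ when $t\le g_b(s)$. Otherwise $F_b(s,t)=-\infty$. For $\theta\ge0$ write $M(\theta)=\sum_{j=1}^bj^{-\theta}$, and let $p_\theta(a)=(a+1)^{-\theta}/M(\theta)$ for $a\in\Sigma$.

\begin{lemma}\label{le:opt}
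Let $0\le s<1$.
\begin{enumerate}
\item[(a)] $g_b(s)=\inf_{\theta\ge0}(\theta s+\log M(\theta))$. Moreover $g_b(s)=1$ if and only if $s\ge s_b$, and $g_b(s)>s$ if $s>0$.
\item[(b)] Let $(\eta,\zeta)$ be a pair with $\cost(\zeta)\le s$, and let $\Delta=\cost(\zeta)-H(\eta\mid\zeta)$. There is a pair $(\eta',\zeta')$ with $\cost(\zeta')=s$, $H(\eta')\ge H(\eta)$ and $H(\eta'\mid\zeta')\ge s-\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gibbs' inequality gives $H(\eta)\le\theta\cost(\eta)+\log M(\theta)$, with equality when $\eta$ has law $p_\theta$. The cost of $p_\theta$ is continuous in $\theta$, equals $s_b$ at 0, and tends to 0 at infinity. This proves the formula for $0<s\le s_b$. Both sides are 0 for $s=0$, and both are 1 for $s\ge s_b$. Only the uniform digit has entropy 1, which gives the second statement. For the third, let $\zeta$ be $b-1$ with probability $s$ and 0 otherwise, and let $\eta$ be uniform on $\{0,\dots,\zeta\}$. Then $\cost(\eta)\le s$ and $H(\eta)>H(\eta\mid\zeta)=s$.

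(b) Note that $\Delta\ge0$. Choose $\gamma\in[0,1]$ with $(1-\gamma)\cost(\zeta)+\gamma=s$. With probability $1-\gamma$ use $(\eta,\zeta)$, and with probability $\gamma$ use a uniform digit and $b-1$. By concavity $H(\eta')\ge H(\eta)$, and
$H(\eta'\mid\zeta')\ge(1-\gamma)H(\eta\mid\zeta)+\gamma=s-(1-\gamma)\Delta$.
\end{proof}

Our main theorem follows.

\begin{theorem}\label{th:main}
Let $0\le s<1$.
\begin{enumerate}
\item For every $A\subseteq[0,1)$ with $\dimh(A)\le s$ there is an online SE $f$ such that $\dimfs^f(A)\le g_b(s)$ and, for all $t\in[0,1]$,
\[
\dimh\{x\in A\mid\dimfs^f(x)\ge t\}\le F_b(s,t).
\]
\item For every $t\in[0,g_b(s)]$ there is a compact $A\subseteq[0,1)$ with $\dimh(A)=s$ such that, for every online SE $f$,
\[
\dimh\{x\in A\mid\dimfs^f(x)\ge t\}\ge F_b(s,t)\ge0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
For each $i\ge1$, cover $\seq_b(A)$ by the cylinders of a set $P_i$ of strings of length at least $i$, with $\sum_{w\in P_i}b^{-(s+1/i)|w|}\le2^{-i-1}$. Put mass $b^{-(s+1/i)|w|}$ at $w0^\infty$ for each $i$ and each $w\in P_i$, and spread the remaining mass uniformly. This gives a probability measure $\mu$ that is positive on all cylinders, with $\liminf_n-\frac1n\log\mu(S\upto n)\le s$ for all $S\in\seq_b(A)$.

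Define $\sigma$ by $\sigma(\lambda)=\lambda$, and by letting $\sigma(wa)$, for $a=0,\dots,b-1$, run through the one-digit extensions of $\sigma(w)$ in nonincreasing order of $\mu$. Let $f=\real_b\circ\,\sigma$, and put
\[
q_w(a)=\frac{\mu(\sigma(wa))}{\mu(\sigma(w))},\qquad I(w)=-\log\mu(\sigma(w))=\sum_{i<|w|}-\log q_{w\upto i}(w[i]).
\]
Each $q_w$ is a nonincreasing probability vector, so $q_w(a)\le1/(a+1)$. Every $X\in\name_f(A)$ thus satisfies
\begin{equation}\label{eq:rank}
\liminf_n\frac1n\sum_{i<n}\log(X[i]+1)\le\liminf_n\frac{I(X\upto n)}n\le s.
\end{equation}

Fix $\theta\ge0$ and $m\ge1$. By Kraft's inequality there is a prefix code over $\Sigma$ that gives each $u\in\Sigma^m$ a codeword of length $\lceil-\sum_i\log p_\theta(u[i])\rceil$. Its decoder is an FST $T$, and for multiples $n$ of $m$,
\[
\K^T(X\upto n)\le\theta\sum_{i<n}\log(X[i]+1)+n\log M(\theta)+n/m.
\]
The first limit in \eqref{eq:rank} is unchanged when $n$ is restricted to multiples of $m$. So Lemma~\ref{le:name} gives $\dimfs^f(A)\le\theta s+\log M(\theta)+1/m$. By Lemma~\ref{le:opt}(a), $\dimfs^f(A)\le g_b(s)$.

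Now fix $t$ and $0<\varepsilon<1-s$, and let
\[
W_n=\{w\in\Sigma^n\mid I(w)\le(s+\varepsilon)n,\ h_1(w)\ge(t-\varepsilon)n\}.
\]

\begin{claim}\label{cl:count}
If $n\ge1$ and $W_n\ne\emptyset$, then $\frac1n\log|W_n|\le F_b(s+\varepsilon,t-\varepsilon)$.
\end{claim}

To see this, choose $U\in W_n$ and $J\in\{0,\dots,n-1\}$ uniformly and independently. Let $\kappa=U\upto J$ and $\eta=U[J]$. The chain rule and the definition of $W_n$ give
\[
H(\eta\mid\kappa)=\tfrac1n\log|W_n|,\qquad H(\eta)\ge H(\eta\mid U)\ge t-\varepsilon,\qquad\E[-\log q_\kappa(\eta)]\le s+\varepsilon.
\]
Let $d_w(z)=q_w(z)-q_w(z+1)\ge0$, where $q_w(b)=0$. Summation by parts shows that $\alpha_w(z)=(z+1)d_w(z)$ is a probability vector. Define a digit $\zeta\ge\eta$ by
\[
\Pr[\zeta=z\mid\kappa,\eta]=d_\kappa(z)/q_\kappa(\eta)\qquad(z\ge\eta).
\]
Then $\E[\zeta+1\mid\kappa,\eta]\le1/q_\kappa(\eta)$, so $\cost(\zeta)\le s+\varepsilon$ by Jensen's inequality. Next,
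\[
H(\eta\mid\kappa)+H(\zeta\mid\eta,\kappa)=H(\zeta\mid\kappa)+H(\eta\mid\zeta,\kappa)\le\E[-\log\alpha_\kappa(\zeta)]+H(\eta\mid\zeta).
\]
In this inequality,
\begin{align*}
H(\zeta\mid\eta,\kappa)&=\E[-\log d_\kappa(\zeta)]-\E[-\log q_\kappa(\eta)],\\
\E[-\log\alpha_\kappa(\zeta)]&=\E[-\log d_\kappa(\zeta)]-\cost(\zeta).
\end{align*}
Hence $H(\eta\mid\kappa)\le s+\varepsilon-\Delta$, where $\Delta=\cost(\zeta)-H(\eta\mid\zeta)$. Lemma~\ref{le:opt}(b), applied with $s+\varepsilon$, proves the claim.

Let $x\in A$ have $\dimfs^f(x)\ge t$, and let $X=\name_f(x)$. By Lemma~\ref{le:name} and Theorem~\ref{th:known}, $h_1(X\upto n)\ge(t-\varepsilon)n$ for all large $n$. By \eqref{eq:rank}, $X\upto n\in W_n$ for infinitely many $n$. So for every $k$ these names are covered by the cylinders of $\bigcup_{n\ge k}W_n$. By Claim~\ref{cl:count} they form a set of dimension at most $F_b(s+\varepsilon,t-\varepsilon)$, and there are none if this value is $-\infty$. The laws of pairs form a compact set on which cost and both entropies are continuous. Thus $F_b(s+\varepsilon,t-\varepsilon)\to F_b(s,t)$ as $\varepsilon\to0$, also when the limit is $-\infty$.
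\end{proof}

\begin{proof}[Proof of part 2]
Let $(\eta,\zeta)$ attain $F_b(s,t)$. By Lemma~\ref{le:opt}(b) we may assume that $\cost(\zeta)=s$. Let $(Y[i],Z[i])$, $i\in\N$, be independent copies of this pair. The conditional law of $Y$ given $Z$ is a product measure $\nu_Z$ on $\down Z$. By the strong law of large numbers and Fubini's theorem, we can fix $Z$ such that:
\begin{enumerate}
\item[(i)] $\frac1n\sum_{i<n}\log(Z[i]+1)\to s$;
\item[(ii)] the positions $i_1<i_2<\cdots$ at which $Z[i]<b-1$ have an asymptotic density, which is positive since $s<1$;
\item[(iii)] for $\nu_Z$-almost every $Y$, $\dimfs(Y)=H(\eta)$ and $-\frac1n\log\nu_Z(Y\upto n)\to H(\eta\mid\zeta)$.
\end{enumerate}
By (iii) and Billingsley's lemma,
\[
\dimh\{Y\in\down Z\mid\dimfs(Y)\ge t\}\ge H(\eta\mid\zeta)=F_b(s,t).
\]

Let $D_i=\{b-1-Z[i],\dots,b-1\}$ when $i=i_r$ with $r$ even, and let $D_i=\{0,\dots,Z[i]\}$ at all other positions. Put $C=\prod_iD_i$ and $A=\real_b(C)$. The positions $i_r$ alternately forbid $b-1$ and $0$, and $i_{r+2}-i_r=o(i_r)$ by (ii). So all members of $C$ have short runs. By (i), the uniform product measure on $C$ gives mass $b^{-sn+o(n)}$ to each length-$n$ cylinder that meets $C$. Hence $\dimh(A)=s$, and Corollary~\ref{co:prod} finishes the proof.
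\end{proof}

Taking $t=g_b(s)$ in part 2, and using $\dimfs^f(A)\ge\sup_{x\in A}\dimfs^f(x)$, we obtain the online form of the point-to-set principle.

\begin{corollary}\label{co:pts}
If $\dimh(A)=s\in[0,1)$, then
\[
s\le\inf_{f\ \mathrm{online}}\dimfs^f(A)\le g_b(s).
\]
For each such $s$ the upper bound is attained by a compact set. In base 2, $g_2(s)$ is the binary entropy of $\min(s,1/2)$.
\end{corollary}

So online enumerators satisfy the principle for all sets of dimension 0, and they fail it for some set of each dimension in $(0,1)$. The case $t=1$ of the theorem concerns normality.

\begin{corollary}\label{co:normal}
If $\dimh(A)<s_b$, there is an online SE $f$ such that $A$ contains no $f$-normal number. Some compact set of dimension $s_b$ contains an $f$-normal number for every online SE $f$. For $s_b\le s<1$,
\begin{multline*}
\max_{\dimh(A)=s}\ \inf_{f\ \mathrm{online}}\dimh\{x\in A\mid x\text{ is $f$-normal}\}\\
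=\inf_{\theta\ge1}\Big(\theta s-\frac1b\sum_{j=1}^b\log\big(j^\theta-(j-1)^\theta\big)\Big).
\end{multline*}
In base 2 this value is $s$ times the binary entropy of $1/(2s)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:main} and Lemma~\ref{le:opt}(a), it only remains to compute $F_b(s,1)$. Here $\eta$ must be uniform. For $\theta\ge1$, the weights $\omega(y)=(y+1)^\theta-y^\theta$ are nondecreasing, and $\omega(y)/(z+1)^\theta$ is a probability vector on $\{0,\dots,z\}$. Gibbs' inequality gives
\[
H(\eta\mid\zeta)\le\theta\cost(\zeta)-\E\log\omega(\eta),
\]
so $F_b(s,1)$ is at most the stated infimum. Equality in Gibbs' inequality holds for the pair with
\[
\Pr[\eta=y,\ \zeta=z]=\frac{\omega(y)}b\Big(\frac1{\omega(z)}-\frac1{\omega(z+1)}\Big)\qquad(y\le z),
\]
where $1/\omega(b)$ is read as 0. In this pair $\eta$ is uniform. The cost of $\zeta$ is continuous in $\theta$, equals 1 at $\theta=1$, and tends to $s_b$ as $\theta\to\infty$. This proves the formula for $s_b<s<1$. At $s=s_b$ the expression under the infimum tends to 0, while $F_b(s_b,1)\ge0$. In base 2, an optimal pair of cost $s$ has $\Pr[\zeta=1]=s$ and $\Pr[\eta=1\mid\zeta=1]=1/(2s)$.
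\end{proof}

\section{Stronger decompressors}\label{sec:strong}

One might attribute the gap between $s$ and $g_b(s)$ to the weakness of finite automata. We show that it is already present in the geometry of $\Sigma^\infty$.

\begin{lemma}\label{le:kakeya}
Let $V\subseteq\Sigma^\infty$, and let $Z$ have independent digits with law $p$. If $0\le\dimh(V)<H(p)$, then almost surely $V$ contains no tree of shape $Z$.
\end{lemma}

\begin{proof}
Fix $d$ with $\dimh(V)<d<H(p)$. For $W\subseteq\Sigma^m$, let $c_m(W)$ be the least value of $\sum_{v\in P}b^{-d|v|}$ over the sets $P$ of strings that contain a prefix of each member of $W$. Then $c_0(W)=|W|$ and
\[
c_m(W)=\min\Big(1,\ b^{-d}\sum_ac_{m-1}(W_a)\Big).
\]
Taking sums and truncating at 1 preserve the class of monotone submodular set functions. By induction we get the familiar submodularity of net contents,
\[
c_m(W\cup W')+c_m(W\cap W')\le c_m(W)+c_m(W').
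\]
By \eqref{eq:rec}, the list of sets $(W^\sharp)_j$ arises from the list of sets $(W_a)^\sharp$ by repeatedly replacing two neighbors with their union and intersection. Indeed, this is bubble sort applied to the membership bits of each string. Hence $\sum_jc_{m-1}((W^\sharp)_j)\le\sum_ac_{m-1}((W_a)^\sharp)$, and a second induction gives $c_m(W^\sharp)\le c_m(W)$.

For $k\in\N$, let $G_k$ be the set of $Z$ with $\prod_{i<n}p(Z[i])\le kb^{-dn}$ for all $n$. Since $d<H(p)$, the union of the $G_k$ has probability 1. Given $\varepsilon>0$, cover $V$ by the cylinders of a set $P$ with $\sum_{v\in P}b^{-d|v|}<\varepsilon$. Let $U_m$ be the set of strings of length $m$ with a prefix in $P$. Then
\[
\Pr[Z\in G_k\text{ and }Z\upto m\in U_m^\sharp]\le k\,c_m(U_m^\sharp)\le k\,c_m(U_m)\le k\varepsilon.
\]
If $V$ contains a tree of shape $Z$, then by compactness $Z\upto m\in U_m^\sharp$ for all large $m$. By Fatou's lemma, the set of such $Z$ in $G_k$ has outer probability at most $k\varepsilon$. Now let $\varepsilon\to0$.
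\end{proof}

\begin{theorem}\label{th:univ}
Let $0<s<1$.
\begin{enumerate}
\item The least Hausdorff dimension of a set $V\subseteq\Sigma^\infty$ that contains an isometric copy of every compact subset of $\Sigma^\infty$ of dimension at most $s$ is $g_b(s)$.
\item There is a compact $A\subseteq[0,1)$ with $\dimh(A)\le s$ such that every online SE $f$ satisfies $\sup_{x\in A}\dim(\name_f(x))\ge g_b(s)$, where $\dim$ is effective dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_s$ be the set of all $X$ with $\liminf_n\frac1n\sum_{i<n}\log(X[i]+1)\le s$. The construction leading to \eqref{eq:rank} applies to any set of sequences of dimension at most $s$, and it maps that set isometrically into $V_s$. Billingsley's lemma for the product measure of $p_\theta$ gives $\dimh(V_s)\le\theta s+\log M(\theta)$. So $\dimh(V_s)\le g_b(s)$.

Let $p$ be a law that attains $g_b(s)$, and let $Z$ have independent digits with law $p$. Almost surely every tree of shape $Z$ has dimension equal to the cost of $p$, which is at most $s$. A set $V$ as in part 1 thus almost surely contains a tree of shape $Z$. Lemma~\ref{le:kakeya} gives $\dimh(V)\ge g_b(s)$.

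For part 2, the set $\{X\mid\dim(X)\le d\}$ has Hausdorff dimension at most $d$ \cite{Lutz03}. Apply Lemma~\ref{le:kakeya} to it for each rational $d\in(0,g_b(s))$. Almost surely, on every tree of shape $Z$ the supremum of $\dim$ is at least $g_b(s)$. Build $A$ from a typical $Z$ as in the proof of part 2 of Theorem~\ref{th:main}. Then $\name_f(A)$ is a tree of shape $Z$ for every online $f$.
\end{proof}

\section{Conclusions and open questions}

Mayordomo \cite{May22} proposes classifying the enumerations of a fixed countable dense set. For the online enumerations of the $b$-adic rationals we now know the worst case exactly: a set of dimension $s<1$ can be brought down to finite-state dimension $g_b(s)$, and in general no further. A decoder for a memoryless source reaches this bound, and by Theorem~\ref{th:univ} a Turing machine does no better.

For individual sets, Corollary~\ref{co:prod} gives an optimal enumerator for digit restrictions with short runs. Its proof uses that the number of children of a node depends only on its level, and many familiar sets lack this property. The middle-third Cantor set, written in base 2, is one of them. Its dimension exceeds $s_2=1/2$, so Corollary~\ref{co:normal} does not decide the following.

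\begin{Open}
Does the middle-third Cantor set contain an $f$-normal number for every base-2 online SE $f$?
\end{Open}

\begin{thebibliography}{99}

\bibitem{ARS} R.~P. Anstee, L.~R\'onyai, and A.~Sali. Shattering news. \emph{Graphs and Combinatorics}, 18:59--73, 2002.

\bibitem{BiPe} C.~J. Bishop and Y.~Peres. \emph{Fractals in Probability and Analysis}. Cambridge University Press, 2017.

\bibitem{BHV} C.~Bourke, J.~M. Hitchcock, and N.~V. Vinodchandran. Entropy rates and finite-state dimension. \emph{Theoretical Computer Science}, 349:392--406, 2005.

\bibitem{CFJ} J.~Cardinal, S.~Fiorini, and G.~Joret. Tight results on minimum entropy set cover. \emph{Algorithmica}, 51:49--60, 2008.

\bibitem{FSD} J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo. Finite-state dimension. \emph{Theoretical Computer Science}, 310:1--33, 2004.

\bibitem{DoMo} D.~Doty and P.~Moser. Finite-state dimension and lossy decompressors. arXiv:cs/0609096, 2006.

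\bibitem{FRR} B.~Felszeghy, B.~R\'ath, and L.~R\'onyai. The lex game and some applications. \emph{Journal of Symbolic Computation}, 41:663--681, 2006.

\bibitem{FoLu} L.~Fortnow and J.~H. Lutz. Prediction and dimension. \emph{Journal of Computer and System Sciences}, 70:570--589, 2005.

\bibitem{Lutz03} J.~H. Lutz. The dimensions of individual strings and sequences. \emph{Information and Computation}, 187:49--79, 2003.

\bibitem{LuLu18} J.~H. Lutz and N.~Lutz. Algorithmic information, plane Kakeya sets, and conditional dimension. \emph{ACM Transactions on Computation Theory}, 10, Article 7, 2018.

\bibitem{May22} E.~Mayordomo. A point to set principle for finite-state dimension. arXiv:2208.00157, 2022.

\bibitem{Pul26} S.~Pulari. On normality and equidistribution for separator enumerators. arXiv:2602.01199, 2026.

\bibitem{Wyner} A.~D. Wyner. An upper bound on the entropy series. \emph{Information and Control}, 20:176--181, 1972.

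\end{thebibliography}

\end{document}
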